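# Exact Solution of the Cooperative Location Privacy Game for a Uniform Prior on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of a location-based service (LBS) can pool the answers to their queries in a cache and use the resulting freedom to mislead an adversary. Hong and Duan modelled each user's choice of query as a max-min game. For a uniform prior on an interval, they proposed a binary obfuscation scheme with a stated guarantee of 3/5 of the optimal privacy gain. We raise the ratio to 1. In the same setting, for every cache and every service flexibility, we construct a deterministic query strategy and an inference attack that form a saddle point. The strategy is explicit and is computed in linear time from the sorted cache. By contrast, there are caches on which the binary scheme obtains at most $1/2+o(1)$ of the optimum. If all users follow our strategy and have flexibility at least $q$, all but $\lceil 1/(2q)\rceil$ of them obtain the largest possible gain. Finally, we treat general priors with polynomially bounded integer weights on a grid of $M$ locations. There we replace the earlier $\mathcal O(M^7)$ bound by an exact $M^{1+o(1)}$-time algorithm on the line and a $(1-\epsilon)$-approximation in time $M\cdot\mathrm{poly}(\log M,1/\epsilon)$ in the plane.

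**Index Terms.** Location privacy, crowdsourced caching, service flexibility, max-min games, optimal transport.

## 1 Introduction

A location-based service (LBS) returns points of interest near a location supplied by the user. Each query therefore tells the platform, and anyone who compromises it, something about where the user is. Centralized defences route queries through a trusted anonymizer, while decentralized defences let each device disguise its own queries [2]. Caching is a simple decentralized defence: a user who can reuse an earlier answer does not have to disclose his position [3].

Hong and Duan [1] combined caching with *service flexibility*, the distance within which an answer remains useful. A user with no useful cached answer must query within that distance of his location. Any other user may query anywhere. Like Shokri *et al.* [4], they measure privacy by the expected error of an optimal Bayesian attack. They reduce the discretized game to a linear program (LP) solvable in time $\mathcal O(M^7)$. For a uniform prior on an interval, they propose a binary scheme with a stated approximation ratio of 3/5 [1, Proposition 6]. We know of no later improvement of this ratio.

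**Question 1.** *Can an explicit, low-complexity scheme attain the optimum of the continuous game?*

Related results do not settle this. Oya *et al.* [5] construct optimal mechanisms under a bound on the average quality loss, whereas the bound here is hard and applies only outside the region served by the cache. Liao *et al.* [6] study hard distortion bounds, but for information-theoretic leakage. The faster LP methods of [7], [8] concern geo-indistinguishability.

It is also stated in [1] that cooperation becomes optimal as the number of users grows. No rate is given, and no approximation ratio is given for other priors or for the plane.

**Question 2.** *How many users must lose privacy before the cache protects the rest?*

**Question 3.** *Can the game be solved quickly for general priors and in two dimensions?*

Our starting point is to let two locations share each query. This idea has precedents. Kolotilin, Corrao and Wolitzky [9] show that pairwise signals suffice in a broad class of persuasion problems, and the blocks of Section 4.1 are rescaled copies of the median matching in [10]. Bhagoji *et al.* [11] and Pydi and Jog [12] relate bounded perturbations to transport duality in classification. Lemmas 1 and 2 adapt these ideas. Our main contribution is to solve the resulting transport problem and its dual explicitly for every cache.

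Our results are as follows.

- *Exact query scheme.* For a uniform prior on an interval, Proposition 1 gives the value and a saddle point of each user's game, for every cache and flexibility.
- *Cost of cooperation.* In the same setting, when $N$ users have flexibility at least $q$, at most $\lceil 1/(2q)\rceil$ of them fall short of the largest possible gain. The average shortfall is $\mathcal O(1/(qN))$, and this order is optimal for a common flexibility $q\le 1/8$ and $N\ge 1/(4q)$ (Proposition 2).
- *Separation from binary obfuscation.* The ratio 3/5 does not hold for all caches. On some caches, our scheme improves on the binary scheme by a factor of at least $2-o(1)$ (Proposition 3).
- *General priors on grids.* For polynomially bounded integer weights, we solve the game exactly in almost-linear time on the line, and within $1-\epsilon$ in near-linear time in the plane (Propositions 4 and 5).

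Section 2 states the model and Section 3 reduces it to pairing. Section 4 constructs the exact scheme, Section 5 evaluates it, and Section 6 treats grids. Section 7 concludes. The proofs are in the appendices.

## 2 System Model and Problem Formulation

### 2.1 Crowdsourced Queries

We use the model of [1]. Users $1,\dots,N$ have independent locations in a region $\mathcal M$ and query in turn. Every query and its answer enter a cache, which the adversary can read.

Fix user $i$. His location $X$ has prior $\psi$, his flexibility is $Q=Q_i>0$, and the cache holds $n=i-1$ queries $y_1,\dots,y_n$. The *covered* and *uncovered* sets are

$$S=\{x\in\mathcal M:\ |x-y_j|\le Q\text{ for some }j\},\qquad O=\mathcal M\setminus S .$$

**Definition 1 (Feasible strategy).** A location $x$ *may send* a query $y\in\mathcal M$ if $x\in S$ or $|x-y|\le Q$. A feasible strategy $f$ is a conditional law of the query $Y$ given $X$ under which $X$ may send $Y$ almost surely.

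### 2.2 Max-min Game

The adversary knows $\psi$, $Q$, the cache and $f$. An attack is a Borel map $g$ from queries to guesses. The user's privacy gain and its optimum are

$$\pi(f)=\inf_g\mathbb E|X-g(Y)|,\qquad \pi^{opt}=\sup_{f\text{ feasible}}\pi(f). \tag{1}$$

This is Problem (8) of [1]. As there, each user optimizes his own gain given the cache.

Until Section 6 we take $\mathcal M=[0,1]$. We write $|E|$ for the length of a set $E$, put $s=|S|$, and call the components of $O$ *gaps*. For the uniform prior, the constant guess $1/2$ gives $\pi^{opt}\le 1/4$. A gain of $1/4$ means that the query does not reduce the adversary's expected error. It does not mean that $Y$ is independent of $X$; see [5] for other privacy criteria.

## 3 Pairing against the Inference Attack

Call two locations *compatible* if they may send a common query. Equivalently, at least one is covered or their distance is at most $2Q$. Their *meeting point* is the uncovered location if exactly one is covered, and their midpoint otherwise. Both may send it.

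### 3.1 The User's Side

A *pairing* is an exchangeable pair $(X,X')$ with $X\sim\psi$ whose entries are almost surely compatible. It defines a feasible strategy: draw $X'$ given $X$ and send the meeting point.

**Lemma 1.** *For any prior on $[0,1]$, the strategy defined by a pairing has gain at least $\frac12\mathbb E|X-X'|$. Conversely, for every feasible $f$ there is a pairing with $\pi(f)\le\frac12\mathbb E|X-X'|$.*

### 3.2 The Adversary's Side

A *certificate* is a Borel function $u:[0,1]\to[0,\infty)$ such that $u(x)+u(x')\ge|x-x'|$ for all compatible $x,x'$.

**Lemma 2.** *If $u$ is a certificate, the attack*

$$g_u(y)=\max\Big\{0,\ \sup\{t-u(t):\ t\in[0,1],\ t\in S\text{ or }t\le y+Q\}\Big\}$$

*satisfies $|x-g_u(y)|\le u(x)$ whenever $x$ may send $y$. Its expected error is thus at most $\mathbb E\,u(X)$ against every feasible strategy.*

It remains to find a pairing and a certificate with equal values.

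## 4 Exact Obfuscated Query Scheme

In Sections 4 and 5 the prior is uniform on $[0,1]$.

### 4.1 The First User's Query Strategy

Take an interval of length $\ell=4Qk+r$, where $k$ is an integer and $0\le r<4Q$. Its *block pairing* cuts it into $k$ blocks of length $4Q$ and one of length $r$, and pairs the two halves of each block by translation. Partners are at most $2Q$ apart. A block of length $t$ contributes $t^2/4$ to $\frac12\mathbb E|X-X'|$, so the interval contributes

$$F(\ell)=4Q^2k+\frac{r^2}{4}. \tag{2}$$

The function $F$ is continuous, and $0\le F(\ell)\le Q\ell$. The first user applies the block pairing to $[0,1]$.

### 4.2 Later Users' Query Strategy

A covered location can have a distant partner, so we match covered locations with the outermost uncovered ones. Suppose $s<1/2$ and let $\alpha\in[0,s]$. Up to endpoints, split $[0,1]$ into five sets:

- $S^+_\alpha$ is the rightmost part of $S$ of length $\alpha$, and $S^-_\alpha$ is the rest of $S$.
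- $A_\alpha$ is the leftmost part of $O$ of length $\alpha$.
- $B_\alpha$ is the rightmost part of $O$ of length $s-\alpha$.
- The *core* is the rest of $O$. It has length $1-2s$.

The core consists of $J\ge1$ intervals of positive length in distinct gaps, which we call *pieces*. From left to right, let them have endpoints $p_j<q_j$ and lengths $\ell_j=4Qk_j+r_j$, with $0\le r_j<4Q$.

**Definition 2 (Paired query).** If $s<1/2$, the map $T_\alpha$ pairs $S^+_\alpha$ with $A_\alpha$, and $S^-_\alpha$ with $B_\alpha$, by increasing length-preserving maps. It applies the block pairing to each piece.

If $s\ge1/2$, rearrange $[0,1/2]$ so that its uncovered intervals come first, and $[1/2,1]$ so that its covered intervals come first. Pair the points at equal positions in the two halves.

In both cases the user sends the meeting point of his location and its partner. At the finitely many unpaired endpoints he sends his own location.

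For $s<1/2$, define

$$W(\alpha)=\int_{S^+_\alpha\cup B_\alpha}x\,dx-\int_{S^-_\alpha\cup A_\alpha}x\,dx+\sum_{j=1}^JF(\ell_j). \tag{3}$$

To choose $\alpha$, let $m(\alpha)$ satisfy $|S\cap[m(\alpha),1]|=\alpha$, and put

$$a(\alpha)=p_1+\frac{r_1}2,\qquad b(\alpha)=q_J-\frac{r_J}2,\qquad h(\alpha)=2m(\alpha)-a(\alpha)-b(\alpha).$$

Appendix B lists $\mathcal O(n+1)$ breakpoints, between which $m$ is unique and $h$ is affine. Call the other values of $\alpha$ *regular*, and set

$$\alpha^*=\inf\big(\{\alpha\text{ regular}:h(\alpha)\le0\}\cup\{s\}\big). \tag{4}$$

**Proposition 1 (Main result).** *For the uniform prior on $[0,1]$, every $Q>0$ and every cache,*

$$\pi^{opt}=\begin{cases}W(\alpha^*)=\displaystyle\max_{0\le\alpha\le s}W(\alpha),& s<1/2,\\[2mm] 1/4,& s\ge1/2.\end{cases}$$

*The paired query, with $\alpha=\alpha^*$ when $s<1/2$, attains $\pi^{opt}$. It forms a saddle point with the attack constructed in Appendix B. Given the $n$ cached queries in sorted order, the user's query is computed with $\mathcal O(n+1)$ arithmetic, comparison and floor operations.*

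Informally, the adversary's guesses range from $a$ to $b$. A covered location gains most by provoking the farther of these two guesses, so $S$ should be split at $(a+b)/2$. Rule (4) enforces this.

### 4.3 The First Two Users

**Corollary 1.** *The first user's optimal gain is*

$$F(1)=Q-Q^2+\frac{(r-2Q)^2}{4},\qquad r=1-4Q\lfloor1/(4Q)\rfloor .$$

*If $Q\le y_1\le\frac12-3Q$, the second user's optimal gain is*

$$2Q(1-Q-y_1)+F(y_1-Q)+F(1-3Q-y_1).$$

The binary scheme gives the first user $Q-Q^2$ for $Q\le1/2$ [1, Proposition 2]. It therefore needs $Q=1/2$ to reach the gain $1/4$, while $Q=1/4$ suffices for ours.

For an example with two users, take $Q=0.05$ and $y_1=0.25$. The second user pairs $S=[0.2,0.3]$ with $[0.9,1]$ and cuts the remainder into four blocks of length $0.2$. His gain is $0.07+4(0.01)=0.11$.

## 5 Evaluation of the Exact Query

### 5.1 Privacy under a Finite User Number

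Let $\pi_i$ be user $i$'s gain given the cache he observes.

**Proposition 2.** *Let the users' locations be independent and uniform on $[0,1]$.*

*(a) If all $Q_i\ge q>0$ and all users follow Proposition 1, then almost surely $\pi_i=1/4$ for all but at most $\lceil1/(2q)\rceil$ users. Hence*

$$\frac14-\frac1N\sum_i\pi_i\le\frac{\lceil1/(2q)\rceil}{4N}.$$

*(b) If all $Q_i=q<1/4$, then under any feasible strategies every user $i<1/(4q)$ has $\pi_i<1/4$. For $N\ge1/(4q)$,*

$$\frac14-\frac1N\sum_i\pi_i\ge\frac{(1-4q)^3}{48\,qN}.$$

Two facts explain part (a). Covering half of the region already gives the largest gain. Until that happens, every query lands in the uncovered set.

### 5.2 Comparison with Binary Obfuscation

In the binary scheme [1, Definition 3], a user at $x$ sends $|x-r|$ or $1-|x-1+r|$ with equal probability. He uses $r=\min(Q,1/2)$ if uncovered, and a cache-dependent value $r^{in}\in[0,1]$ if covered. Let $\pi^{bin}$ be the supremum over $r^{in}$ of its gain in (1).

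**Proposition 3.** *For the uniform prior, if $n\ge1$ and $nQ<1/4$, there is a cache of $n$ queries with*

$$\frac{\pi^{bin}}{\pi^{opt}}\le\frac{2/3+1/n+2nQ}{4/3-2nQ}.$$

*The bound is below $0.59$ for $n=20$ and $Q=0.001$. It tends to $1/2$ as $n\to\infty$ and $nQ\to0$.*

The argument for the ratio 3/5 in [1] concerns the second user with $Q\le1/11$. Proposition 3 shows that the ratio does not extend to every cache.

## 6 Extension to General Priors and the 2D Scenario

Now let locations and queries lie on a regular grid of $M$ points, as in the LP of [1]. The covered set $S$ may be any subset of the grid. We assume that $\psi$ is proportional to nonnegative integer weights bounded by a fixed polynomial in $M$. The adversary may guess points off the grid. On the line this makes no difference, because some posterior median is a grid point.

**Proposition 4.** *Under these assumptions, an optimal strategy on a one-dimensional grid is obtained from one minimum-cost flow with fewer than $8M$ arcs. It can be computed deterministically in time $M^{1+o(1)}$.*

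In the Euclidean plane, a maximum matching can be shorter than the least total distance to a single point [13], so the converse in Lemma 1 fails. We let up to three locations form a group instead.

**Proposition 5.** *Under the same assumptions, on a square grid with Euclidean distance and for any $\epsilon\in(0,1)$, a feasible strategy with gain at least $(1-\epsilon)\pi^{opt}$ can be computed in $M\cdot\mathrm{poly}(\log M,1/\epsilon)$ real-RAM operations.*

The service constraint is met exactly. The polynomial in $1/\epsilon$ has high degree, so we make no claim about practical speed.

## 7 Conclusion

For a uniform prior on an interval, each user's game in [1] has an explicit optimal strategy: pair the covered locations with the outermost uncovered ones, and pair the rest in blocks. For general priors on grids, grouping locations gives almost-linear-time algorithms, exact on the line and approximate in the plane. An explicit planar solution and the exact optimum of the users' total gain remain open.

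## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* The meeting point $Y$ is symmetric in $(X,X')$, so $(X,Y)$ and $(X',Y)$ have the same law. For every attack $g$,

$$2\,\mathbb E|X-g(Y)|=\mathbb E\big(|X-g(Y)|+|X'-g(Y)|\big)\ge\mathbb E|X-X'|.$$

Conversely, given $f$, let $\xi_y$ be the quantile function of $X$ given $Y=y$. Let $U$ be uniform on $(0,1)$ and independent of $Y$. Put $X_1=\xi_Y(U)$ and $X_2=\xi_Y(1-U)$. This pair is exchangeable, and each $(X_j,Y)$ has the law of $(X,Y)$. Both entries may therefore send $Y$, so they form a pairing. Since $\xi_Y(1/2)$ lies between them,

$$\pi(f)\le\mathbb E|X_1-\xi_Y(1/2)|=\tfrac12\mathbb E|X_1-X_2|.\qquad\blacksquare$$

*Lemma 2.* The map $g_u$ is nondecreasing, hence Borel, and takes values in $[0,1]$. Suppose $x$ may send $y$. Then $t=x$ is allowed in the supremum, so $g_u(y)\ge x-u(x)$.

Any allowed $t>x$ is compatible with $x$: either one of the two is covered, or $t\le y+Q\le x+2Q$. Hence $t-u(t)\le x+u(x)$. The same inequality holds for $t\le x$ because $u\ge0$. Thus $g_u(y)\le x+u(x)$. ∎

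## Appendix B: Proof of Proposition 1

Each map $T$ in Definition 2 is a length-preserving involution outside a finite set. So $(X,T(X))$ is exchangeable.

### B.1 The case $s\ge1/2$

Here

$$|O\cap[0,\tfrac12]|=\tfrac12-|S\cap[0,\tfrac12]|\le|S\cap[\tfrac12,1]|.$$

Every uncovered point of the left half thus has a covered partner, and all pairs are compatible. By Lemma 1 the gain is at least $\int_{1/2}^1x\,dx-\int_0^{1/2}x\,dx=1/4$. The constant attack $1/2$ has expected error $1/4$ against every strategy, which gives the saddle point. The partner is found by scanning the $\mathcal O(n+1)$ intervals of $S$ and $O$.

From now on, $s<1/2$.

### B.2 Lower bound

All pairs of $T_\alpha$ are compatible. By Lemma 1, its gain is at least

$$\int_{S^+_\alpha}|x-T_\alpha(x)|\,dx+\int_{S^-_\alpha}|T_\alpha(x)-x|\,dx+\sum_jF(\ell_j)\ \ge\ W(\alpha).$$

By Lemma 2, the value formula and the saddle point follow once we find a certificate $u$ with $\int_0^1u=W(\alpha^*)$.

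### B.3 Breakpoints and running time

The breakpoints are $0$, $s$, and the values of $\alpha$ at which

1. the cut in $S$ falls between two components of $S$;
2. one of the two cuts in $O$ falls between two gaps; or
3. $J\ge2$ and $\ell_1$ or $\ell_J$ is a multiple of $4Q$.

There are $\mathcal O(n)$ breakpoints of the first two types. Between them, $m$ decreases at unit speed, $p_1$ and $q_J$ increase at unit speed, and the other endpoints of the pieces stay fixed. If $J=1$, then $\ell_1$ is constant. Otherwise $\ell_1$ and $\ell_J$ change at unit speed, so a range of length $t$ contains at most $2+t/(2Q)$ breakpoints of the third type. Since $s\le2Qn$, the total is $\mathcal O(n+1)$.

Between consecutive breakpoints, the gaps containing pieces and the integers $k_j$ are fixed. The functions $m,p_j,q_j,r_j$ and $h$ are affine there.

To compute $\alpha^*$, merge the cached intervals and sweep $\alpha$ upward, keeping pointers to the three cuts. The next breakpoint, and the first zero or nonpositive value of $h$ before it, take constant time to find. One further scan and a floor operation give the user's partner. This proves the running time.

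### B.4 A certificate on the uncovered set

Let $u:O\to[0,\infty)$ be bounded and Borel, and let $a\le b$. Call $(u,a,b)$ *admissible for $\alpha$* if

- (i) $u(x)+u(x')\ge|x-x'|$ for all $x,x'\in O$ with $|x-x'|\le2Q$;
- (ii) $u(x)\ge\max(a-x,\,x-b)$ on $O$;
- (iii) $\displaystyle\int_Ou=\int_{A_\alpha}(a-x)\,dx+\int_{B_\alpha}(x-b)\,dx+\sum_jF(\ell_j)$.

For fixed $\alpha$, the admissible triples form a convex set.

We construct one for each $\alpha$. To the gap containing piece $j$, assign the set

$$Z_j=\{p_j+r_j/2+4Qt:\ t=0,\dots,k_j\}.$$

The least of all these points is $a(\alpha)$ and the greatest is $b(\alpha)$. Assign $\{a(\alpha)\}$ to every gap left of the core and $\{b(\alpha)\}$ to every gap right of it. Let $u_\alpha(x)$ be the distance from $x$ to the set assigned to its gap. We claim that $(u_\alpha,a(\alpha),b(\alpha))$ is admissible for $\alpha$.

For (i), points in different gaps are separated by a whole interval $[y_j-Q,y_j+Q]$, so they are more than $2Q$ apart. Thus $x$ and $x'$ share a gap. Let $z,z'$ be their nearest assigned points. If $z=z'$, the triangle inequality gives (i). Otherwise,

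$$u_\alpha(x)+u_\alpha(x')\ge|z-z'|-|x-x'|\ge4Q-2Q\ge|x-x'|.$$

Property (ii) holds because all assigned points lie in $[a(\alpha),b(\alpha)]$.

For (iii), $u_\alpha$ equals $a(\alpha)-x$ on $A_\alpha$ and $x-b(\alpha)$ on $B_\alpha$. Over piece $j$, the region under its graph consists of $k_j$ triangles of area $4Q^2$ and two of area $r_j^2/8$. Their total area is $F(\ell_j)$. This proves the claim.

### B.5 Balancing at $\alpha^*$

We next find a triple admissible for $\alpha^*$ that satisfies

$$\big|S\cap[(a+b)/2,\,1]\big|=\alpha^*. \tag{5}$$

If $s=0$, the triple of B.4 does so. Assume $s>0$.

Let $\alpha\to\alpha^*$ from one side within $[0,s]$. By B.3, the assigned points and $m(\alpha)$ eventually move affinely. Hence $u_\alpha$ converges uniformly, and $a(\alpha),b(\alpha),m(\alpha)$ converge. Denote the limit by $(u,a,b,m)$.

The right side of (iii) is continuous in $(\alpha,a,b)$. Indeed, the length of the core within each gap is continuous in $\alpha$, and $F$ is continuous with $F(0)=0$. So the limit satisfies

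$$(u,a,b)\text{ is admissible for }\alpha^*,\qquad|S\cap[m,1]|=\alpha^*. \tag{6}$$

Convex combinations preserve (6), since $m\mapsto|S\cap[m,1]|$ is monotone.

By (4), the left limit has $2m\ge a+b$ if $\alpha^*>0$, and the right limit has $2m\le a+b$ if $\alpha^*<s$. There are three cases.

- If $0<\alpha^*<s$, a convex combination of the two limits has $2m=a+b$. It satisfies (5).
- If $\alpha^*=0$, the right limit has $(a+b)/2\ge m$. The length in (5) is then $0$.
- If $\alpha^*=s$, the left limit has $(a+b)/2\le m$. The length in (5) is then $s$.

### B.6 Extension to the covered set

Take the triple from B.5 and set $u(x)=\max(x-a,\,b-x)$ on $S$. Since $a\le b$, this is nonnegative, and (ii) now holds on all of $[0,1]$. For $x\in S$ and any $x'$,

$$u(x)+u(x')\ge(x-a)+(a-x')=x-x',$$
$$u(x)+u(x')\ge(b-x)+(x'-b)=x'-x.$$

Together with (i), these show that $u$ is a certificate.

By (5), almost everywhere $u=x-a$ on $S^+_{\alpha^*}$ and $u=b-x$ on $S^-_{\alpha^*}$. Add the integrals over these sets to (iii). The terms in $a$ cancel because $|S^+_{\alpha^*}|=|A_{\alpha^*}|$. The terms in $b$ cancel because $|S^-_{\alpha^*}|=|B_{\alpha^*}|$. What remains is $\int_0^1u=W(\alpha^*)$, and $g_u$ is the required attack. ∎

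## Appendix C: Proof of Corollary 1

For the first user, $s=0$ and $W(0)=F(1)=Q(1-r)+r^2/4$. This equals the stated expression.

For the second user, the hypothesis gives $s=2Q\le1/4$. As $\alpha\downarrow0$, we have $m\to y_1+Q$ and $q_J\to1-2Q$. Also $a\ge0$ and $b\ge q_J-2Q$. Hence $h(0+)\le2y_1+6Q-1\le0$. By B.3, $h$ decreases between breakpoints, so $\alpha^*=0$. Now $B_0=[1-2Q,1]$, and the core consists of intervals of lengths $y_1-Q$ and $1-3Q-y_1$. Substituting into (3) gives the result. ∎

## Appendix D: Proof of Proposition 2

(a) Call a user *short* if his covered set has length below $1/2$. All other users have gain $1/4$. A short user almost surely sends a point that is uncovered for him, since the meeting point lies in $A_{\alpha^*}$, in $B_{\alpha^*}$, or inside a piece. His query is thus more than $q$ from every earlier query.

Suppose there are $k\ge2$ short users. The covered set of the last one contains the $q$-neighbourhood $V\subseteq[0,1]$ of the other $k-1$ short users' queries. These queries cut $[0,1]$ into two end intervals and $k-2$ inner intervals. Each inner interval contributes at least $q$ to $|V|$.

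Since $|V|<1/2$, some interval is not contained in $V$. It contributes $q$ if it is an end interval and $2q$ if it is an inner one. Hence $(k-1)q\le|V|<1/2$, and $k\le\lceil1/(2q)\rceil$.

(b) Let $s<1/2$. The two domains of integration in (3) are disjoint and each has length $s$. The difference of the integrals is therefore at most $s-s^2$. Using $F(\ell)\le q\ell$,

$$\pi^{opt}\le s-s^2+q(1-2s)=\tfrac14-\big(\tfrac12-s\big)\big(\tfrac12-s-2q\big).$$

User $i$ has $s\le2q(i-1)$. For $i<1/(4q)$, his shortfall is thus at least $(1/2-2qi)^2>0$. The sum of these shortfalls is at least

$$\int_1^{1/(4q)}\big(\tfrac12-2qt\big)^2dt=\frac{(1-4q)^3}{48q}.\qquad\blacksquare$$

## Appendix E: Proof of Proposition 3

Put $t=nQ$ and $y_j=\frac13-t+(2j-1)Q$. Then $S=[\frac13-t,\frac13+t]$, and Proposition 1 gives $\pi^{opt}\ge W(0)\ge\frac43t-2t^2$.

Against the binary scheme, use the attack $g(y)=y$. Its error at an uncovered location is at most $Q$. At $x=1/3$, with $r=r^{in}$, the two possible errors are

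- $r$ and $r$, if $r\le\frac13$;
- $\frac23-r$ and $r$, if $\frac13\le r\le\frac23$;
- $r-\frac23$ and $\frac43-r$, if $r\ge\frac23$.

Their mean is at most $1/3$. Each error is 2-Lipschitz in $x$, so

$$\pi^{bin}\le Q+\int_S\Big(\tfrac13+2\big|x-\tfrac13\big|\Big)dx=Q+\tfrac23t+2t^2.$$

Dividing the two bounds proves the claim. ∎

## Appendix F: Proof of Proposition 4

Scale the grid to $\{1,\dots,M\}$ and round $Q$ down to an integer. The feasible strategies do not change. Lemma 1 holds with the same proof when midpoints are rounded down. So it suffices to maximize $\mathbb E|X-X'|$ over pairings.

Let $w(x)$ be the integer weights and $w$ their sum. Create a source, a sink, and nodes $x^L,x^R$ for each location. The arcs from the source to $x^L$ and from $x^R$ to the sink have capacity $w(x)$. All other arcs have capacity $w$, and profits are zero unless stated. Add a return arc from the sink to the source, a chain $c_M\to\dots\to c_1$, and for each $x$:

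- an arc of profit $-x$ from $x^L$ to $c_{\min(M,x+2Q)}$ if $x\in O$, or to $c_M$ if $x\in S$;
- an arc of profit $x$ into $x^R$, from $c_x$ if $x\in O$, or from $c_1$ if $x\in S$.

The chain connects $x^L$ to $z^R$ exactly when $x\in S$, $z\in S$, or $z\le x+2Q$. The path has profit $z-x$. Add a mirror-image chain, whose paths have profit $x-z$. There are $8M-1$ arcs in total. The paths of positive profit correspond exactly to ordered pairs of distinct compatible locations, with profit $|x-z|$.

Every pairing therefore gives a circulation of profit $w\,\mathbb E|X-X'|$. Conversely, take a maximum-profit circulation. Decompose it into $\mathcal O(M)$ source-to-sink paths by scanning each chain with a stack of incoming amounts. Discard the paths of nonpositive profit and average the resulting matrix of flows with its transpose. Row $x$ now sums to at most $w(x)$. Put the deficit on the diagonal and divide by $w$. The result is a pairing with $w\,\mathbb E|X-X'|$ at least the maximum profit, so it is optimal.

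By [14], an exact minimum-cost flow on $m$ arcs with polynomially bounded integer demands, costs and capacities can be computed deterministically in time $m^{1+o(1)}$. ∎

## Appendix G: Proof of Proposition 5

Scale the grid to unit spacing and assume $M\ge4$. Put $K=\lceil8/\epsilon\rceil$ and $\delta=1/K$. Let $R(y)$ be the set of locations of positive prior mass that may send $y$.

A *pool* is a nonnegative vector $\mu$ supported on some $R(y)$. Its value is

$$\omega(\mu)=\min_z\sum_x\mu(x)|x-z|.$$

The function $\omega$ is monotone, positively homogeneous and superadditive. A *packing* is a finite family of pools whose sum is at most $\psi$.

A strategy $f$ gives the packing $\mu_y(x)=\psi(x)f(y\mid x)$, of total value $\pi(f)$. Conversely, given a packing, let each pool send its query and let unused mass send its own location. The gain is at least the packing's value. Hence $\pi^{opt}$ is the largest value of a packing.

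### G.1 Reduction to small pools

Let $z$ attain $\omega(\mu)$. There are subgradients $v_x$ of $|x-\cdot|$ at $z$ with $\sum_x\mu(x)v_x=0$. Consider the cone of vectors $\nu\ge0$ on the support of $\mu$ with $\sum_x\nu(x)v_x=0$. It is cut out by two equations, so its extreme rays have at most three nonzero entries. The point $z$ is optimal for every vector in the cone. Thus $\mu$ splits, without loss of value, into pools on at most three points.

Call a pool *basic* if it has two or three points, with integer weights in $[K,2K^2]$. Consider a pool on $x_1,x_2,x_3$ with weights $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$. We may assume $\lambda_2>0$, since otherwise its value is zero. Taking $z=x_1$ gives

$$\omega\le\lambda_2|x_1-x_2|+\lambda_3|x_1-x_3|. \tag{7}$$

By the triangle inequality, equality holds if $\lambda_1\ge\lambda_2+\lambda_3$.

- If $\lambda_3\le\delta\lambda_2$, replace the pool by $\{x_1,x_3\}$ with equal weights $\lambda_3$ and $\{x_1,x_2\}$ with equal weights $\lambda_2-\lambda_3$. By (7), at least a fraction $1-\delta$ of the value remains.
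- Otherwise, replace $\lambda_1$ by $\min(\lambda_1,\lambda_2+\lambda_3)$, which preserves the value. All weights now lie in $[\lambda_3,2K\lambda_3]$. Round them down to multiples of $\delta\lambda_3$. Again at least a fraction $1-\delta$ remains.

So some packing by multiples of basic pools has value at least $(1-\delta)\pi^{opt}$.

### G.2 Templates

For each scale $\rho\in\{1,2,4,\dots\}$ with $\rho\le\sqrt{2M}$, tile the plane by half-open square cells of side $\rho/(9K^2)$. Every point is within $\rho/(12K^2)$ of its cell's centre. A cell is *near* $y$ if it meets the axis-parallel square of half-side $4\rho$ centred at $y$. There are $\mathcal O(K^4)$ such cells, and their union is convex.

A *template* $\tau$ consists of a query $y$, a scale $\rho$, two or three cells $C_j$ near $y$, and integers $n_j\in[K,2K^2]$. There are $M\log M\cdot K^{\mathcal O(1)}$ templates. An *instance* $I$ of $\tau$ is a pool that puts weight $n_j$ on one point of $C_j\cap R(y)$ for each $j$.

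Let $\tilde\omega_\tau$ be the minimum of $\sum_jn_j|\mathrm{centre}(C_j)-z|$ over centres $z$ of cells near $y$. The total weight is at most $6K^2$, and an optimal $z$ for $I$ lies in the convex hull of its points. Rounding the points and $z$ to centres therefore gives $|\omega(I)-\tilde\omega_\tau|\le\rho$. With $c_I=c_\tau=\tilde\omega_\tau-\rho$,

$$\omega(I)-2\rho\le c_I\le\omega(I).$$

Discard the templates with $c_\tau\le0$ or with no instance.

Now take a basic pool of diameter $d$, and choose the scale with $\rho\le d<2\rho$. If $d\le Q$ or all its points are covered, any of its points is a common query. Otherwise its query is within $Q<d$ of one of its points. In both cases it has a common query within $2d<4\rho$ of all its points. Its value is at least $Kd\ge K\rho$. It is thus an instance $I$ with $c_I\ge(1-2\delta)\omega(I)>0$.

It follows that the LP

$$L=\max\Big\{\sum_Ic_It_I:\ t\ge0,\ \sum_It_II(x)\le\psi(x)\text{ for all }x\Big\} \tag{8}$$

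has $L\ge(1-3\delta)\pi^{opt}$. Every feasible $t$ gives a strategy with gain at least $\sum_Ic_It_I$. If no template remains, then $\pi^{opt}=0$ and we are done.

### G.3 Solving the packing problem

We use the multiplicative updates of [15], with lazy re-evaluation in the spirit of [16]. Start with $w_x=1$ at each location of positive mass, and put $\Phi=\sum_xw_x$. The *price* of an instance $I$ is

$$\frac1{c_I}\sum_x\frac{I(x)\,w_x}{\psi(x)}.$$

Averaging over an optimal solution of (8) shows that the least price is at most $\Phi/L$.

In each step, choose an instance $I$ whose price is at most $(1+\delta)^2$ times the least. Add $t=\min_{x:I(x)>0}\psi(x)/I(x)$ to $t_I$, and multiply each $w_x$ by $1+\delta tI(x)/\psi(x)$. Stop when some $w_x$ exceeds $M^K$. Each step multiplies some $w_x$ by $1+\delta$, so there are $\mathcal O(MK^2\log M)$ steps.

Let $\Gamma=\sum_Ic_It_I$ at the end. A step multiplies $\Phi$ by at most $\exp(\delta(1+\delta)^2tc_I/L)$. Since $\Phi$ grows from at most $M$ to more than $M^K$,

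$$\Gamma\ge\frac{(1-\delta)K^2\ln M}{(1+\delta)^2}\,L.$$

Let $\theta_x=\sum_It_II(x)/\psi(x)$. Because $1+\delta v\ge(1+\delta)^v$ for $v\in[0,1]$, we have $(1+\delta)^{\theta_x}\le w_x\le(1+\delta)M^K$. Hence

$$\theta_x\le1+\frac{K\ln M}{\ln(1+\delta)}\le(1+\delta)^2K^2\ln M.$$

Dividing every $t_I$ by the last quantity gives a feasible solution of (8). Its value is at least

$$\frac{1-\delta}{(1+\delta)^4}\,L\ge(1-5\delta)(1-3\delta)\pi^{opt}\ge(1-\epsilon)\pi^{opt}.$$

### G.4 Running time

Round each $w_x/\psi(x)$ down to a power of $1+\delta$. By the assumption on $\psi$, only $\mathcal O(K^2\log M)$ rounded values occur. Let $P(\tau)$ be the least rounded price of an instance of $\tau$. It never decreases, and it is found by minimizing separately over each $C_j\cap R(y)$.

For each nonempty cell and rounded value, store the covered locations in a list and the uncovered ones in a dynamic nearest-neighbour structure. Planar nearest-neighbour queries, insertions and deletions take polylogarithmic amortized time [17, Corollary 4.3]. One query decides whether a structure has a point within $Q$ of $y$. Scanning the rounded values thus gives $P(\tau)$ and a minimizing instance, or shows that there is no instance, in time $\mathrm{poly}(K,\log M)$. A step changes at most three weights, and each location lies in one cell per scale.

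Keep the templates in a heap, each keyed by its last stored value of $P$. To choose an instance, recompute $P(\tau)$ for the template of least key. If it exceeds $1+\delta$ times the key, store the new value and repeat. Otherwise use its minimizing instance. Every key is a lower bound on the true prices of its template's instances, so the chosen price is at most $(1+\delta)^2$ times the least, as required.

Before the algorithm stops, $P(\tau)$ grows by a factor of at most $(1+\delta)M^K$. Each key is therefore updated $\mathcal O(K^2\log M)$ times. Summing over templates and steps gives $M\cdot\mathrm{poly}(K,\log M)$ operations. ∎
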